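# Recession cones and closedness in convex vector optimization: an exact criterion and its undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex vector optimization problem with well-posed scalarizations is well-posed exactly when its set of weakly efficient values is closed. We ask when the recession cones of the objectives force this closedness, for unconstrained problems in which each objective attains its minimum. For pointed cones we give a necessary and sufficient condition, in terms of common boundary points of convex sets. When the pointed cones are solid and there are at most three objectives, the condition is explicit, and it is decidable for rational polyhedral data. In general it encodes the extension problem for simplicial maps from finite complexes into spheres. Consequently, no algorithm decides whether five pointed rational polyhedral cones in $\mathbb R^{11}$ force closedness, and no system of finitely checkable certificates covers exactly the cases in which they do.

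**Keywords.** Vector optimization, weakly efficient solution, well-posedness, recession cone, closed image, extension problem, undecidability.

## 1. Introduction

Consider the convex vector optimization problem

$$(\mathcal P)\qquad \min\ F(x)\quad\text{s.t.}\quad x\in\mathbb R^n,$$

where $F=(f_1,\dots,f_m)$ and each $f_i$ is a finite convex function. A point $\bar x$ is *weakly efficient* if no $x$ satisfies $f_i(x)<f_i(\bar x)$ for all $i$. These points form a closed set $E_w$. Following Deng [6], we assume that

$$p_i=\min_x f_i(x)\ \text{ is attained for every } i. \tag{1}$$

Problem $(\mathcal P)$ is *well-posed* [6] if $F(E_w)$ is closed and $\operatorname{dist}(F(x(k))\mid F(E_w))\to0$ implies $\operatorname{dist}(x(k)\mid E_w)\to0$.

For $\lambda$ in the unit simplex $\Lambda$, let $p(\lambda)$ and $S_\lambda$ be the optimal value and the solution set of the problem $(\mathcal P(\lambda))$ of minimizing $\lambda^TF$. That problem is well-posed if $S_\lambda\ne\emptyset$ and the distance to $S_\lambda$ tends to zero along every minimizing sequence. Deng [6, Th. 3.3] proved that $(\mathcal P)$ is well-posed when $F(E_w)$ is closed and

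$$(\mathcal P(\lambda))\text{ is well-posed for every }\lambda\in\Lambda. \tag{2}$$

This leaves the second question of [6]: when is $F(E_w)$ closed? Let $K_i=\{d\mid f_i^\infty(d)\le0\}$ be the recession cone of $f_i$. By [6, Lem. 4.1, Th. 4.2], a sufficient condition is that

$$K_1\cap\dots\cap K_m\ \text{ is a subspace.} \tag{3}$$

This is a nonlinear version of Rockafellar's closedness theorem [12, Th. 9.1]. For linear images, finer criteria are due to Auslender [1], Pataki [11], and Borwein and Moors [4]. Other conditions at infinity in vector optimization are studied in [9]. We know of no necessary and sufficient recession condition for nonlinear convex maps.

Say that $(\mathcal P)$ has *type* $\mathcal K=(K_1,\dots,K_m)$ if (1) holds and the $f_i$ have these recession cones. Say that $\mathcal K$ *forces closedness* if $F(E_w)$ is closed for every problem of type $\mathcal K$. We address two questions.

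(a) Which types force closedness?

(b) Can these types be recognized by a finite test, as those satisfying (3) can be for polyhedral data?

Section 2 answers (a) for pointed cones. Section 3 gives geometric and topological tests for the resulting criterion. They prove closedness, and hence well-posedness under (2), in many cases where (3) fails. They are complete for at most three pointed solid cones.

Section 4 contains the main result. From any simplicial map of a subcomplex of a finite complex into a sphere, we construct a polyhedral type that forces closedness exactly when the map does not extend. It follows that (b) has a negative answer for five objectives in eleven variables. This statement concerns types. For a single semialgebraic problem with rational data, closedness is decidable by quantifier elimination.

The undecidability of the extension problem is a theorem of Čadek, Krčál, Matoušek, Vokřínek and Wagner [5]. Franek and Krčál [7] applied it to the robust solvability of equations, and we borrow from them the idea of encoding extension problems by piecewise linear systems. Their perturbations are arbitrary continuous maps of a prescribed size. Ours must preserve convexity and leave the recession cones unchanged.

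We write $[1,m]=\{1,\dots,m\}$. Cones are closed and convex. A cone is *pointed* if it contains no line, and *solid* if it has interior points. For a nonempty closed convex set $B$, we denote the boundary, recession cone and support function by $\operatorname{bd}B$, $B^\infty$ and $\sigma_B$. Every nonempty sublevel set of $f_i$ has recession cone $K_i$ [12, Th. 8.7]. If $Q$ is compact, then for all large $R$,

$$Q\subset\operatorname{int}B^\infty\Rightarrow RQ\subset\operatorname{int}B,\qquad Q\cap B^\infty=\emptyset\Rightarrow RQ\cap B=\emptyset. \tag{4}$$

For $B\neq\mathbb R^n$ we use the oriented distance [8]

$$\Delta_B(x)=\operatorname{dist}(x\mid B)-\operatorname{dist}(x\mid\mathbb R^n\setminus B)=\sup_{\|s\|=1}\,(s^Tx-\sigma_B(s)).$$

It is convex and 1-Lipschitz, and its zero set is $\operatorname{bd}B$. Moreover, $|\Delta_B-\Delta_{B'}|$ is bounded by the Hausdorff distance between $B$ and $B'$.

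## 2. An exact closedness criterion

A *family of type* $\mathcal K$ is a tuple $\mathcal B=(B_1,\dots,B_m)$ of nonempty closed convex sets with $B_i^\infty=K_i$. For $J\subset[1,m]$, put

$$Z_J(\mathcal B)=\bigcap_{j\in J}\operatorname{bd}B_j\ \cap\ \bigcap_{i\notin J}B_i .$$

**Definition 2.1.** The set $J$ is *active* if $Z_J(\mathcal K)$ contains a nonzero vector. It is *unavoidable* if $Z_J(\mathcal B)\neq\emptyset$ for every family $\mathcal B$ of type $\mathcal K$, and *avoidable* otherwise.

Every subset of an unavoidable set is unavoidable.

**Theorem 2.2.** *For a type $\mathcal K$, consider the following statements.*

1. *Every active set $J\ne[1,m]$ is unavoidable.*
2. *$\mathcal K$ forces closedness.*
3. *Every problem of type $\mathcal K$ that satisfies (2) is well-posed.*

*Statement 1 implies statement 2, which implies statement 3. If the cones are pointed, statements 1 and 2 are equivalent. If they are pointed and have a common interior point, all three are equivalent.*

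For the converse implications, we must turn a family with $Z_J(\mathcal B)=\emptyset$ into one that only just misses having such a point. Define

$$\rho_{\mathcal B}(x)=\max\Big(\{|\Delta_{B_j}(x)|\mid j\in J\}\cup\{\operatorname{dist}(x\mid B_i)\mid i\notin J\}\Big).$$

The zero set of this function is $Z_J(\mathcal B)$.

**Lemma 2.3.** *Let the cones be pointed and let $J$ be avoidable. Suppose that a nonzero $d\in\bigcap_iK_i$ lies in the closure of $\mathbb R^n\setminus\bigcup_{j\in J}K_j$. Then some family $\mathcal B$ of type $\mathcal K$ satisfies $\rho_{\mathcal B}>0$ everywhere and $\inf\rho_{\mathcal B}=0$.*

*Proof.* Take a family $\mathcal B^0$ of type $\mathcal K$ with $Z_J(\mathcal B^0)=\emptyset$. We may assume $\inf\rho_{\mathcal B^0}>0$. Fix $b_i\in B_i^0$. Since $-d\notin K_i$, some point $b_i-td$ with $t>0$ lies outside $B_i^0$. Separation gives an affine function $\ell_i(x)=a_i^Tx+\alpha_i$ with $\ell_i\ge0$ on $B_i^0$ and $a_i^Td=2$.

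For a nonempty closed convex set $B\subset\{\ell_i\ge0\}$ and $\delta>0$, let

$$N_i(B,\delta)=\{x\mid\operatorname{dist}(x\mid B)\le\delta\,\ell_i(x)\}.$$

These closed convex sets lie in $\{\ell_i\ge0\}$ and decrease to $B$ as $\delta\downarrow0$. Their oriented distances therefore converge to $\Delta_B$ pointwise. Being 1-Lipschitz, they converge uniformly on compact sets.

We construct increasing families $\mathcal B^k$ of type $\mathcal K$ with $B_i^k\subset\{\ell_i\ge0\}$ and $\inf\rho_k>0$, where $\rho_k=\rho_{\mathcal B^k}$. We also construct points $x(k)$ with $\rho_k(x(k))<1/k$ for $k\ge1$. Put $x(0)=0$.

Given $\mathcal B^k$, let $Q_k$ consist of $x(k)$ and the closed ball of radius $k$ about $0$. Choose $\delta_k\in(0,1/(k+1))$, smaller than its predecessors, such that

$$B_i^k\subset B_i'\subset N_i(B_i^k,\delta_k)\ \ \forall i\quad\Longrightarrow\quad \tfrac12\rho_k\le\rho_{\mathcal B'}\le2\rho_k\ \text{ on }Q_k \tag{5}$$

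for all closed convex sets $B_i'$.

Next choose $e\notin\bigcup_{j\in J}K_j$ with $\|e-d\|<\delta_k$ and $a_i^Te>1$ for all $i$. For large $t$ we have $te\notin B_j^k$ for $j\in J$, and

$$\operatorname{dist}(te\mid B_i^0)\le\|b_i\|+t\|e-d\|\le\delta_kt\le\delta_k\ell_i(te)\qquad\forall i.$$

Fix such a $t$. The points $v_i(s)=(1-s)b_i+ste$, $s\in[0,1]$, then belong to $N_i(B_i^0,\delta_k)$. Set

$$B_i(s)=\operatorname{cl}\operatorname{conv}\big(B_i^k\cup\{v_i(s)\}\big).$$

These sets depend Lipschitz continuously on $s$ in the Hausdorff distance, and $B_i(0)=B_i^k$. Hence they have recession cone $K_i$, and $\inf\rho_{\mathcal B(s)}$ is continuous in $s$.

For $j\in J$, separating $te$ from $B_j^k$ shows that $te\in\operatorname{bd}B_j(1)$. Thus $\rho_{\mathcal B(1)}(te)=0$. By the intermediate value theorem, some $s$ satisfies $0<\inf\rho_{\mathcal B(s)}<1/(k+1)$. This defines $\mathcal B^{k+1}$ and provides $x(k+1)$.

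Finally, let $B_i=\operatorname{cl}\bigcup_kB_i^k$. Every point added from step $k$ onward lies in $N_i(B_i^0,\delta_k)$, so $B_i\subset N_i(B_i^k,\delta_k)$ for all $k$. By (5), $\rho_{\mathcal B}>0$ everywhere and $\rho_{\mathcal B}(x(k))\to0$.

If $u\in B_i^\infty$, then $\operatorname{dist}(b_i+tu\mid B_i^k)\le\delta_k\ell_i(b_i+tu)$ for all $t>0$. Dividing by $t$ and letting $t\to\infty$ gives $\operatorname{dist}(u\mid K_i)\le\delta_ka_i^Tu$. Since $\delta_k\to0$, we obtain $B_i^\infty=K_i$. □

*Proof of Theorem 2.2.* $[1\Rightarrow2]$: Let $x(k)\in E_w$ and $F(x(k))\to y$. If $\{x(k)\}$ has a bounded subsequence, then $y\in F(E_w)$. Otherwise we may assume that $\|x(k)\|\to\infty$ and $x(k)/\|x(k)\|\to d$.

The sequence stays in a sublevel set of each $f_i$, so $d\in\bigcap_iK_i$. Thus $\emptyset$ is active, hence unavoidable, and the $f_i$ have a common minimizer. It follows that $E_w=\bigcup_i\arg\min f_i$. Therefore $J=\{j\mid y_j>p_j\}$ differs from $[1,m]$.

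If $d\in\operatorname{int}K_j$, then $x(k)\in\arg\min f_j$ for large $k$ by (4), so $j\notin J$. Hence $d\in Z_J(\mathcal K)$, and $J$ is unavoidable. Applying this to $B_i=\{f_i\le y_i\}$ gives a point $x\in Z_J(\mathcal B)$. For $j\in J$ we have $f_j(x)=y_j$ by continuity, and for $i\notin J$ we have $f_i(x)=p_i=y_i$. So $F(x)=y$, and $x\in E_w$ because $J\ne[1,m]$.

$[2\Rightarrow3]$: This is [6, Th. 3.3].

*The converses.* Let the cones be pointed. Suppose that $J\ne[1,m]$ is avoidable and that $0\ne d\in Z_J(\mathcal K)$. We first check the hypothesis of Lemma 2.3.

If $\emptyset$ is avoidable, replace $J$ by $\emptyset$, and the hypothesis is immediate. Otherwise, translate each solid $K_i$ into its own interior and leave the other cones in place. The resulting sets have a common point $d_0$, which is interior to every solid $K_i$. For $j\in J$ with $K_j$ solid and $\varepsilon>0$, we have $d-\varepsilon d_0\notin K_j$, because $d\notin\operatorname{int}K_j$. The other cones are nowhere dense, so the hypothesis holds again.

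Let $\mathcal B$ be given by the lemma, and define

$$f_i=\max\{\Delta_{B_i},c_i\}.$$

Here $c_i=0$ for $i\notin J$, and for $j\in J$ the number $c_j$ is the value of $\Delta_{B_j}$ at a relative interior point of $B_j$. Each $f_i$ attains its minimum $c_i$, and $\{f_i\le0\}=B_i$. So the problem has type $\mathcal K$. Moreover, $F^{-1}(0)=Z_J(\mathcal B)=\emptyset$ and $|f_i|\le\rho_{\mathcal B}$.

Take a sequence along which $\rho_{\mathcal B}\to0$, and project it onto $B_i$ for one fixed $i\notin J$. The projected points minimize $f_i$, so they lie in $E_w$. Their images tend to $0$ because $F$ is Lipschitz. Thus $F(E_w)$ is not closed.

Suppose now that the cones also have a common interior point $d_0$. Scale it so that the unit ball about $d_0$ lies in every $K_i$. Then $s^Td_0\le-1$ whenever $\|s\|=1$ and $\sigma_{B_i}(s)<\infty$. Hence $\Delta_{B_i}(x+td_0)\le\Delta_{B_i}(x)-t$ for $t\ge0$, and $x+td_0$ minimizes $f_i$ once $t\ge f_i(x)-c_i$. This gives $p(\lambda)=\sum_i\lambda_ic_i$ and

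$$\operatorname{dist}(x\mid S_\lambda)\le\frac{\|d_0\|}{\min\{\lambda_i\mid\lambda_i>0\}}\,\big(\lambda^TF(x)-p(\lambda)\big).$$

So (2) holds, and statement 3 fails as well. □

**Remark.** (i) For pointed cones, if the objectives of even one problem of type $\mathcal K$ have no common minimizer, then $\emptyset$ is avoidable. For such types, Deng's condition (3) is necessary as well as sufficient. All further pointed types that force closedness also force a common minimizer.

(ii) The proof of $[1\Rightarrow2]$ also works with a closed convex feasible set $C$ and minima taken over $C$. One appends $C$ to the family, with an index that never belongs to $J$.

## 3. Geometric and topological tests

Our first test is a linear independence condition at infinity. The use of sign patterns in its proof is modelled on arguments for well-separated convex sets; compare [2].

**Corollary 3.1.** *Let the cones $K_i$ be solid. Suppose that, at each nonzero $d\in\bigcap_iK_i$, every choice of one nonzero normal vector to each $K_i$ with $d\in\operatorname{bd}K_i$ is linearly independent. Then $\mathcal K$ forces closedness, and every problem of type $\mathcal K$ satisfying (2) is well-posed.*

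*Proof.* Every active set is contained in $I=\{i\mid d\in\operatorname{bd}K_i\}$ for some such $d$. It suffices to show that $I$ is unavoidable. If $I=\emptyset$, this follows from (4).

Otherwise let $M_i$, $i\in I$, be a compact convex base of the normal cone to $K_i$ at $d$. For each $\epsilon\in\{-1,1\}^I$, the hypothesis gives $0\notin\operatorname{conv}\bigcup_i\epsilon_iM_i$. So there is a vector $u_\epsilon$ with $\epsilon_is^Tu_\epsilon>0$ for all $i\in I$ and $s\in M_i$.

Let $u:[-1,1]^I\to\mathbb R^n$ interpolate these vectors multilinearly, and put $\gamma=d+\delta u$. For small $\delta>0$, the map $\gamma$ sends the facet $\{y_i=-1\}$ into $\operatorname{int}K_i$ and the facet $\{y_i=1\}$ outside $K_i$. For $i\notin I$, it sends the whole cube into $\operatorname{int}K_i$.

Let $\mathcal B$ have type $\mathcal K$ and let $R$ be large. By (4), each function $\Delta_{B_i}(R\gamma(\cdot))$, $i\in I$, has opposite signs on the corresponding pair of facets. The Poincaré–Miranda theorem [10] gives a common zero $y$, and $R\gamma(y)\in Z_I(\mathcal B)$. □

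To go beyond this case, suppose that the cones are pointed and have a common interior point. Choose linear coordinates $x=(w,z)\in\mathbb R^{n-1}\times\mathbb R$ in which that point is $(0,1)$. Then $K_i$ is the epigraph of a finite sublinear function $\tau_i$. The families of type $\mathcal K$ are exactly the tuples of epigraphs of finite convex functions $t_i$ with $t_i^\infty=\tau_i$.

For $\emptyset\ne J\ne[1,m]$, the set $Z_J(\mathcal B)$ is nonempty precisely when, for some $w$,

$$\text{the numbers }t_j(w),\ j\in J,\text{ are equal and at least }\max_{i\notin J}t_i(w). \tag{6}$$

Let $D$ be the line of constant vectors in $\mathbb R^J$, and put

$$T_J=(\tau_j)_{j\in J},\qquad \Omega_J=\Big\{w\ \Big|\ \max_{j\in J}\tau_j(w)>\max_{i\notin J}\tau_i(w)\Big\}.$$

Call $J$ *essential* if there are compact sets $A\subset Y\subset\Omega_J$ such that $T_J$ maps $A$ into $\mathbb R^J\setminus D$, and $T_J|_A$ has no continuous extension $Y\to\mathbb R^J\setminus D$.

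Thus $\{j\}$ is essential exactly when $\Omega_{\{j\}}\ne\emptyset$. A pair $\{j,k\}$ is essential exactly when $\tau_j-\tau_k$ takes both signs on some component of $\Omega_{\{j,k\}}$.

**Theorem 3.2.** *Let the cones be pointed with a common interior point, and let $\emptyset\ne J\ne[1,m]$. If $J$ is essential, then it is unavoidable. The converse holds when $|J|\le2$.*

*Proof.* Let $t_i^\infty=\tau_i$. As $R\to\infty$, the functions $t_i(R\,\cdot)/R$ converge to $\tau_i$ uniformly on $Y$ [12, Th. 10.8]. For large $R$, the map $T^R=(t_j(R\,\cdot)/R)_{j\in J}$ is therefore linearly homotopic to $T_J$ on $A$, within $\mathbb R^J\setminus D$.

If $T^R(Y)$ missed $D$, Borsuk's homotopy extension theorem would extend $T_J|_A$ over $Y$. So $T^R(w)\in D$ for some $w\in Y$. Since $Y$ is a compact subset of $\Omega_J$, the point $Rw$ satisfies (6) when $R$ is large.

For the converse, suppose that $J$ is not essential. Put $\tau_0=\max_{i\notin J}\tau_i$, and take $t_i=\tau_i+1$ for $i\notin J$. If $J=\{j\}$, then $\tau_j\le\tau_0$, and (6) has no solution for $t_j=\tau_j$.

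Let $J=\{1,2\}$. Split $\Omega_J$ into two disjoint unions of components, $\Omega^1$ and $\Omega^2$, with $\tau_j=\max\{\tau_1,\tau_2\}$ on $\Omega^j$. Let $L_j$ be the set of linear functions $\ell\le\tau_j$ that exceed $\tau_0$ somewhere in $\Omega^j$. Define the convex function

$$t_j=\max\Big\{\tau_j-1,\ \sup_{\ell\in L_j}\ell\Big\}.$$

Then $\tau_j-1\le t_j\le\tau_j$, so $t_j^\infty=\tau_j$. Also $t_j=\tau_j$ on $\Omega^j$.

For $\ell\in L_j$, the set $\{\ell>\tau_0\}$ is a convex subset of $\Omega_J$ that meets $\Omega^j$. It is therefore contained in $\Omega^j$. Hence on $\Omega^{3-j}$,

$$t_j\le\max\{\tau_j-1,\tau_0\}<\tau_{3-j}=t_{3-j}.$$

So $t_1\ne t_2$ throughout $\Omega_J$. Outside $\Omega_J$, both functions are at most $\tau_0$. Thus (6) has no solution. □

**Corollary 3.3.** *Let $m\le3$ and let the cones be pointed and solid. Then $\mathcal K$ forces closedness if and only if one of the following holds:*

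- *$\bigcap_iK_i=\{0\}$;*
- *the cones have a common interior point, and every nonempty active $J\ne[1,m]$ is essential.*

*For rational polyhedral cones this condition is decidable.*

*Proof.* For solid cones, $\emptyset$ is unavoidable exactly when the interiors have a common point. One direction is (4). For the other, translate each cone into its interior. Theorems 2.2 and 3.2 now give the equivalence. Testing the condition requires only emptiness tests and connected components for semialgebraic sets, and these are computable [3]. □

**Example 3.4.** Two pointed solid cones fail to force closedness in exactly two situations. Either they share a ray but no interior point, or one contains the other and their boundaries share a ray.

For instance, let $f_1$ be the distance to $\{x\in\mathbb R^2_+\mid x_1x_2\ge1\}$, and let $f_2(x)=\max\{1-x_1,0\}+\max\{1-x_2,0\}$. Here $K_1=K_2=\mathbb R^2_+$, and $(0,1)$ lies in $\operatorname{cl}F(E_w)\setminus F(E_w)$. If $K_2$ is rotated by $\pi/4$, every problem of the resulting type has closed $F(E_w)$, although (3) still fails.

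## 4. Universality and undecidability

For $q\ge2$, let $\Gamma=\{y\in\mathbb R^q\mid\min_jy_j=0,\ \sum_jy_j=1\}$. This is the boundary of the standard simplex, a sphere of dimension $q-2$. A simplicial map into $\Gamma$ amounts to a coloring of vertices by $1,\dots,q$ in which no simplex receives all $q$ colors. Subtracting the smallest coordinate and normalizing retracts $\mathbb R^q\setminus D$ onto $\Gamma$.

**Theorem 4.1.** *Let $q\ge2$ and $r\ge q-2$. Let $X$ be a finite simplicial complex of dimension at most $r$, let $A$ be a subcomplex, and let $\varphi:A\to\Gamma$ be simplicial. One can compute $m=q+1$ pointed rational polyhedral cones in $\mathbb R^{2r+3}$, with a common interior point, for which the following are equivalent.*

1. *$\varphi$ has no continuous extension $X\to\Gamma$.*
2. *$\mathcal K$ forces closedness.*
3. *Every problem of type $\mathcal K$ that satisfies (2) is well-posed.*

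*Proof.* **Step 1: the triangulation.** Add a disjoint copy of $\Gamma$ to both $X$ and $A$, with $\varphi$ the identity on it. Add also an isolated vertex $v_0$ to $X$ alone. Neither change affects extendability.

Let $N=2r+2$ and $\Sigma=\{w\in\mathbb R^N\mid\|w\|_1=1\}$. Placing the vertices on the moment curve embeds $X$ rationally in $\mathbb R^{2r+1}$, and hence in a facet of $\Sigma$. Each simplex of $X$ is the intersection of $\Sigma$ with a rational polyhedral cone. Cut $\Sigma$ by the hyperplanes defining these cones and by the coordinate hyperplanes, and take the barycentric subdivision.

In the resulting triangulation of $\Sigma$, both $X$ and $A$ are *full* subcomplexes: a simplex belongs to either of them whenever all its vertices do. Give each vertex of $A$ the color of some vertex of the smallest original simplex containing it. The resulting simplicial map is homotopic to $\varphi$, so we may use it in place of $\varphi$.

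For each $i\le q$, Sperner's lemma applied to the added copy of $\Gamma$ gives a simplex $\sigma_i$ of $A$ whose $q-1$ vertices carry all colors except $i$. Since $X$ is full and $\dim X<\dim\Sigma$, there is a vertex outside $X$ that spans a simplex $\hat\sigma_i$ together with $\sigma_i$.

**Step 2: the cones.** For each vertex $v$ of $\Sigma$, extend its barycentric coordinate $\beta_v$ to $\mathbb R^N$ by positive homogeneity. Then $\sum_v\beta_v(w)=\|w\|_1$. Define

$$\xi=\sum_{v\in X}\beta_v,\qquad \pi_j=\sum_{v\in A\text{ of color }j}\beta_v,\qquad \alpha=\sum_{j=1}^q\pi_j.$$

The map $\pi=(\pi_1,\dots,\pi_q)$ equals $\varphi$ on $A$. Put

$$\theta_j(w)=\max\Big\{\pi_j(w)-\frac{\|w\|_1}{2q},\,0\Big\}\quad(j\le q),\qquad \theta_m(w)=\frac{\|w\|_1}{2}-\xi(w).$$

Because $A$ is full, no simplex of $\Sigma$ has vertices of all $q$ colors. Hence

$$\min_{j\le q}\theta_j(w)=0\qquad\forall w. \tag{7}$$

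Choose distinct rational hyperplanes $\{l_\nu=0\}$ that divide $\mathbb R^N$ into cones on which every $\theta_i$ is linear. Across a wall in $\{l_\nu=0\}$, the gradient of $\theta_i$ jumps by a multiple of $\nabla l_\nu$. Let $M$ be a positive integer bounding the absolute values of these finitely many multiples, and set $\psi=M\sum_\nu|l_\nu|$.

Each $\psi+\theta_i$ has nondecreasing slope along every line that crosses the hyperplanes one at a time. By continuity it is convex. Define

$$\tau_i=\psi+\theta_i+\|\cdot\|_1,\qquad K_i=\operatorname{epi}\tau_i\subset\mathbb R^{N+1}.$$

These are rational polyhedral cones, computable from the input. Each has $(0,1)$ in its interior. They are pointed because $\tau_i(w)+\tau_i(-w)\ge2\|w\|_1$.

Write $J_i=[1,m]\setminus\{i\}$. Since $\tau_i-\theta_i$ does not depend on $i$, we may use the $\theta_i$ in place of the $\tau_i$ when testing whether a set is essential.

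**Step 3: $J_i$ is essential for $i\le q$.** On $\hat\sigma_i$, the functions $\pi_j$ with $j\le q$ and $j\ne i$ are affine coordinates. There $\pi_i=0$ and $\xi=\sum_j\pi_j$. Let $w^*$ be the point at which all these coordinates equal $(q+1)/(2q^2)$. It lies in the relative interior of $\hat\sigma_i$, and

$$\theta_j(w^*)=\frac1{2q^2}\quad(j\in J_i),\qquad\theta_i(w^*)=0.$$

Thus $w^*\in\Omega_{J_i}$. Near $w^*$ in $\hat\sigma_i$, the map $(\theta_j-\theta_m)_{j\le q,\,j\ne i}$ is affine and vanishes at $w^*$. Its matrix is the identity plus the all-ones matrix, which is nonsingular. By the no-retraction theorem, a small ball about $w^*$ in $\hat\sigma_i$ and its boundary sphere show that $J_i$ is essential.

**Step 4: if $\varphi$ does not extend, then $J_m$ is essential.** On $X$ we have $\theta_m=-1/2$, so $X\subset\Omega_{J_m}$.

Let $w\in A$. Some $\pi_j(w)$ is zero, and then $\theta_j(w)=0$. The largest $\pi_j(w)$ is at least $1/q$, and for that index $\theta_j(w)>0$. So the segment from $(\theta_j(w))_{j\le q}$ to $\varphi(w)$ misses $D$.

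It follows that $T_{J_m}|_A$ is homotopic to $\varphi$ in $\mathbb R^q\setminus D$. If it extended over $X$ in that space, then so would $\varphi$, and retracting onto $\Gamma$ would give a contradiction.

**Step 5: if $\varphi$ extends, then $J_m$ is avoidable.** Let $\Phi:X\to\Gamma$ be an extension, and let $U=\{w\in\Sigma\mid\xi(w)\ge1/2\}$. For $w\in U$, put

$$w_X=\frac1{\xi(w)}\sum_{v\in X}\beta_v(w)v,\qquad w_A=\frac1{\alpha(w)}\sum_{v\in A}\beta_v(w)v,\qquad s=\min\{1,2q\,\alpha(w)\}.$$

The point $w_A$ is needed only when $s>0$. By fullness, $w_X$ and $w_A$ lie in a common simplex of $X$, and $w_A\in A$. Hence

$$\eta(w)=\Phi\big((1-s)w_X+sw_A\big)$$

defines a map $U\to\Gamma$. It is continuous, including where $\alpha=0$, because $w_A$ is bounded.

If $\theta_i(w)>0$ for some $i\le q$, then $s=1$ and $\eta(w)=\pi(w)/\alpha(w)$. Therefore

$$\eta_i(w)=0\ \Longrightarrow\ \theta_i(w)=0\qquad(w\in U,\ i\le q). \tag{8}$$

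By the Weierstrass theorem, there is a polynomial map $P$ with $\|P(w/\|w\|)-\eta(w)\|_\infty<1/(2q)$ on $U$. Let $\zeta:\mathbb R^N\to\mathbb R^q$ be a smooth map with

$$\zeta(w)=\|w\|^{-1}P(w/\|w\|)\qquad\text{when }\|w\|_1\ge1.$$

This map is bounded, and its second derivatives are $O((1+\|w\|)^{-3})$.

We now add a small multiple of $\zeta$ without losing convexity. The function

$$h(w)=\sum_{\nu=1}^N\big(|w_\nu|-\log(1+|w_\nu|)\big)$$

is of class $C^2$. It satisfies $\nabla^2h(w)\succeq(1+\|w\|)^{-2}I$ and $h^\infty=\|\cdot\|_1$. So for small $\varepsilon>0$, each $h+\varepsilon\zeta_j$ is convex and $\varepsilon|\zeta_j|\le1$. Define

$$t_j=\psi+\theta_j+h+\varepsilon\zeta_j\quad(j\le q),\qquad t_m=\psi+\theta_m+h+2. \tag{9}$$

These functions are convex, and $t_i^\infty=\tau_i$.

Suppose that $w$ satisfies (6) for $J_m$. Then the numbers $\theta_j(w)+\varepsilon\zeta_j(w)$, $j\le q$, have a common value that is at least $\theta_m(w)+2$. By (7), this value is at most $1$. Hence

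$$\|w\|_1\ge\xi(w)\ge\tfrac12\|w\|_1+1.$$

So $\|w\|_1\ge2$, and $\bar w=w/\|w\|_1$ belongs to $U$.

Choose $i$ with $\eta_i(\bar w)=0$ and $j$ with $\eta_j(\bar w)\ge1/q$. The choice of $P$ gives $\zeta_j(w)>\zeta_i(w)$, and (8) gives $\theta_j(w)\ge0=\theta_i(w)$. This contradicts the existence of a common value. Thus $J_m$ is avoidable.

**Conclusion.** If $\varphi$ does not extend, then every $J_i$ is unavoidable by Steps 3 and 4 and Theorem 3.2. Hence so is every proper subset of $[1,m]$.

If $\varphi$ extends, then $J_m$ is avoidable by Step 5. It is also active, since $\theta_j(v_0)=0>\theta_m(v_0)$ for all $j\le q$. Theorem 2.2 completes the proof. □

**Example 4.2.** Let $A$ be a triangulated $k$-sphere, $k\ge1$, and let $X$ be the cone over $A$. For $q\ge3$, the resulting type forces closedness exactly when $\varphi$ represents a nonzero element of $\pi_k(S^{q-2})$. Thus a simplicial Hopf map $S^3\to S^2$ yields five cones in $\mathbb R^{11}$ that force closedness and violate (3).

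We can now answer question (b). We use [5, Th. 1.1(a)] with $k=2$: no algorithm decides, given finite simplicial complexes $A\subset X$ with $\dim X=4$ and a simplicial map from $A$ to a fixed triangulated 2-sphere, whether that map extends continuously to $X$.

**Corollary 4.3.** *Consider the types that consist of five pointed rational polyhedral cones in $\mathbb R^{11}$ with a common interior point. The set of those that force closedness is not recursively enumerable, and in particular is undecidable. The same holds for the set of those for which (2) implies well-posedness.*

*Proof.* In the cited theorem we may take the target to be $\Gamma$ with $q=4$. Indeed, color the vertices of one triangle of the given sphere by $1,2,3$ and all other vertices by $4$. This defines a simplicial map to $\Gamma$ of degree $\pm1$, which is a homotopy equivalence.

The extendable instances are recursively enumerable: search the iterated barycentric subdivisions of $X$ for a simplicial map to $\Gamma$ whose restriction to $A$ is a simplicial approximation of $\varphi$. Since extendability is undecidable, the non-extendable instances are not recursively enumerable. Apply Theorem 4.1 with $q=r=4$. □

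So every sufficient condition on recession cones that has finite, mechanically checkable certificates misses infinitely many of these types that force closedness.

**Remark.** (i) Prescribing the full recession functions does not help. If $\varphi$ extends, take the functions (9) and put $f_i(w,z)=\max\{t_i(w)-z,c_i\}$, with $c_j=-1$ for $j\le q$ and $c_m=0$. Their recession functions are $\max\{\tau_i(w)-z,0\}$, which are polyhedral and computable from the input.

By Step 5, $0$ is not a value of $F$. At $w=Rv_0$ and $z=\psi(w)+h(w)$, however, $f_m=0$ for $R\ge4$ and $F\to0$ as $R\to\infty$. So $F(E_w)$ is not closed. If $\varphi$ does not extend, every problem satisfying (1) with these recession functions has closed $F(E_w)$.

(ii) We have not settled decidability for four objectives. The necessity of the criterion in Theorem 2.2 is proved only for unconstrained problems with pointed cones. For $|J|\ge3$, we do not claim that every unavoidable set is essential.
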